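# The Sample Cost of Robust Certificates in Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust PAC learner for a concurrent stochastic game (CSG) returns a profile and a certificate: one confidence set per state–action pair, such that the profile is an $\varepsilon$-Nash equilibrium under every kernel in their product. He and Parker obtain such a certificate from $\widetilde O(H^4|S|^2|A|/\varepsilon^2)$ transitions using $L^1$ balls. We determine how far this cost can be reduced. Let each player have $m$ actions, so that $|A|=m^2$, and let $\kappa=H^3/\varepsilon^2$. Every such learner needs $\Omega(|S|\,m\min\{m,\kappa\}\cdot n)$ transitions, where $n=H|S|\kappa$ for $L^1$ balls, $n=|S|\kappa$ for intervals, and $n=\kappa$ for sets of arbitrary shape. This holds even in zero-sum games whose exact equilibrium is known in advance. For discounted zero-sum CSGs, we match all three bounds up to logarithmic factors. Thus no exploration rule improves the He–Parker rate with $L^1$ balls when $m\le\kappa$. For larger $m$, every shape pays $\varepsilon^{-4}$, whereas one confidence set per *state* restores $\varepsilon^{-2}$.

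## 1 Introduction

A common way to verify an unknown stochastic system is to place a confidence set around each transition distribution and solve the resulting robust model. The robust model serves as a certificate: anyone who accepts the sets can check the answer without further data. He and Parker [1] recently brought this method to Nash equilibria (NE) of concurrent stochastic games (CSGs). With unit rewards, their learner uses $\widetilde O(H^4|S|^2|A|/(p_{\rm reach}\varepsilon^2))$ trajectories, where $p_{\rm reach}$ bounds the probability of reaching each state–action pair. They suggest that value-aware exploration could reduce the dependence on $|S|$ and $|A|$, and that Bernstein bounds could give $H^3$. We ask: *what is the least number of samples that supports a robust certificate, and which features of the certificate determine it?*

A lower bound faces two obstacles.

1. **The learner designs its sets.** It can move their centres, adapt their shapes to the value function, and leave most of them trivial. Tightness of a particular concentration inequality is therefore not enough.
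2. **The learner chooses what to certify.** It can select a sparse approximate equilibrium at random, so that no fixed state–action pair is likely to matter. Perturbing a single pair, as in the usual lower bounds, is therefore not enough either.

**Contributions.** Let each player have $m$ actions, let $|A|=m^2$, and put $\kappa=H^3/\varepsilon^2$. We prove the following lower bounds on the number of sampled transitions (Theorem 1). They allow any sampling rule, stopping rule and solver.

| Confidence sets | $m\le\kappa$ | $m>\kappa$ |
|---|---|---|
| $L^1$ balls | $H^4\lvert S\rvert^2\lvert A\rvert/\varepsilon^2$ | $H^7\lvert S\rvert^2\sqrt{\lvert A\rvert}/\varepsilon^4$ |
| Intervals | $H^3\lvert S\rvert^2\lvert A\rvert/\varepsilon^2$ | $H^6\lvert S\rvert^2\sqrt{\lvert A\rvert}/\varepsilon^4$ |
| Arbitrary | $H^3\lvert S\rvert\lvert A\rvert/\varepsilon^2$ | $H^6\lvert S\rvert\sqrt{\lvert A\rvert}/\varepsilon^4$ |

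The top-left entry is the rate of [1], and it also holds for trajectories with $p_{\rm reach}=1$ (Corollary 1). For discounted zero-sum games, one algorithm attains all six entries up to logarithmic factors (Theorem 2). Certificates that couple the actions at a state need only $\widetilde O(H^5|S|\sqrt{|A|}/\varepsilon^2)$ transitions (Proposition 1). The product structure therefore has a statistical price, which is absent in MDPs and turn-based games.

**Related work.** *Robust models* usually have one uncertainty set per state–action pair [2, 3, 4] or per state [5]. Learned models of the first kind underlie PAC statistical model checking [6]. Their conservativeness has been reduced through sharper intervals [7], value-directed Bayesian sets [8] and shared parameters [9]. We bound what any product of per-pair confidence sets can achieve. Lower bounds in distributionally robust learning, such as [10], concern a different task, in which the uncertainty radius is part of the objective.

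*Minimax rates* for discounted MDPs are $\widetilde\Theta(|S|m\kappa)$ [11, 12]. For zero-sum games, Zhang et al. [13] obtain $\widetilde O(|S|m^2\kappa)$ and show that $m^2$ is necessary if sampling cannot depend on the rewards. Other learners are linear in $m$ [14, 15]. Cui and Du [16] improve offline upper bounds by using strategy-wise rather than entry-wise bonuses. Our learners know the rewards, and our lower bounds come from the certificate alone.

*Equilibrium certificates* were studied by Zhang and Sandholm, whose work is closest to ours. They use sparse strategies [19, 20] to certify a matrix game with $\widetilde O(m/\varepsilon^2)$ exact entries [17]. They also build sampled certificates, with a lower bound from a two-armed bandit [18]. We use their sparsity idea in our upper bound. To our knowledge, the $\varepsilon^{-4}$ lower bound and the tight rates for each shape are new.

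## 2 Preliminaries

For a distribution $p$ and a function $f$, write $pf=\sum_s p(s)f(s)$. The notation $\widetilde O$ hides logarithms of $|S|,m,H,1/\varepsilon$ and $1/\delta$.

**Definition 1 (Zero-sum CSG).** A zero-sum CSG has a finite state set $S$ and at most $m$ actions per player at each state. A *slot* is a triple $z=(s,a,b)$ of a state and simultaneous actions of players 1 and 2. It has a successor distribution $P_z$ and a reward $r_z\in[0,1]$, which player 2 pays to player 1.

Lower bounds for these games also apply to general-sum CSGs. In complexity bounds, $|S|$ and $m$ are upper limits on the numbers of states and actions.

**Objectives.** Fix an integer $H\ge2$. The payoff of a profile $\sigma$ from state $s$ is
$$u(\sigma,P\mid s)=\mathbb E\sum_{t\ge0}w_tr_t .$$
The *bounded* objective has $w_t=\mathbf 1[t<H]$. The *discounted* objective has $w_t=\gamma^t$ with $\gamma=1-1/H$. The latter is the reachability reward of [1] when each step leads to the target with known probability $1/H$.

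**Solution concepts.** A stationary profile is an $\varepsilon$-NE if no player gains more than $\varepsilon$ by deviating, from any state. It is a *robust $\varepsilon$-NE* ($\varepsilon$-RNE) of a set $\mathcal P$ of kernels if it is an $\varepsilon$-NE under every $P\in\mathcal P$ [1, 2]. Our results hold whether deviations are stationary or history-dependent.

## 3 Certified learning

**Learning.** The learner knows the states, actions, rewards and support of the true kernel $P^\star$. It may adaptively choose any slot $z$ and sample from $P^\star_z$. This access can simulate trajectories.

**Shapes.** We consider three families $\mathcal C$ of sets of distributions, each with a per-slot cost $n_{\mathcal C}$:

- $\mathsf{Ball}$ contains all $L^1$ balls centred at a distribution, and $n_{\mathcal C}=H|S|\kappa$.
- $\mathsf{Box}$ contains all interval sets $\{p:\underline p\le p\le\overline p\}$, and $n_{\mathcal C}=|S|\kappa$.
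- $\mathsf{Any}$ contains all sets, and $n_{\mathcal C}=\kappa$.

**Definition 2 (Certified learner).** A *$\mathcal C$-certified learner* outputs a stationary profile and a set $C_z\in\mathcal C$ for every slot. It *succeeds* if $P^\star\in\mathcal P:=\prod_zC_z$ and the profile is an $\varepsilon$-RNE of $\mathcal P$. Kernels with the wrong support may be removed from $\mathcal P$.

Such products are called *$(s,a)$-rectangular*. The algorithm of [1] is $\mathsf{Ball}$-certified on games that have an exact stationary NE.

## 4 Certified learning bounds

The lower bound has three steps. We show that a set chosen without data is unlikely to be useful at a slot (Section 4.1). We then construct games in which many slots need useful sets (Section 4.2). Finally, we convert this into a number of samples (Section 4.3). Section 4.4 gives the matching learner.

In Sections 4.1–4.3, assume $|S|,m\ge600$ and $0<\varepsilon\le10^{-13}H$. We have not optimised constants. Set
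$$\lambda=10^{-5},\qquad \Delta=\frac{10^6\varepsilon}{H^2},\qquad \tau=\frac{\Delta H}{\lambda}\le\frac1{100}.$$

### 4.1 Pinning a single slot

Let $d\ge64$ be the largest power of two with $d\le|S|/8$. Take a set $S_\circ$ of $d$ *live* states and a set $S_\bullet$ of $d$ *dead* states, with uniform distributions $U_\circ$ and $U_\bullet$. The *hazard* of a distribution $Q$ is $h(Q)=Q(S_\bullet)$. Write $M_h=(1-h)U_\circ+hU_\bullet$.

**Definition 3 (Pinning).** A distribution $Q'$ is a *shift* of $Q$ if it has the same support, $Q'\le Q$ on $S_\circ$, and $h(Q')=h(Q)+\Delta$. A set *pins* $Q$ if it contains $Q$ but no shift of $Q$.

We use the paired perturbation of Paninski [21]. Split $S_\circ$ into pairs. The random vector $\xi_\circ$ equals $\pm(1/d,-1/d)$ on each pair, with independent fair signs, and is zero elsewhere. Define $\xi_\bullet$ independently on $S_\bullet$. Each shape has a base hazard $h_0$, a symmetric random perturbation $D$ and an exponent $\phi\ge\ln2$:

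| $\mathcal C$ | $h_0$ | $D$ | $\phi$ |
|---|---|---|---|
| $\mathsf{Ball}$ | $\Delta$ | $12\Delta\,\xi_\circ$ | $d/32$ |
| $\mathsf{Box}$ | $\lambda/H$ | $12\Delta(\xi_\circ+\xi_\bullet)$ | $d/32$ |
| $\mathsf{Any}$ | $\lambda/H$ | $\pm\frac\Delta2(U_\bullet-U_\circ)$, fair sign | $\ln2$ |

Since $\Delta\le\lambda/(100H)$, the vector $M_{h_0}+D$ is always a distribution with support $S_\circ\cup S_\bullet$.

**Lemma 1 (Cost of pinning).** *Every fixed $C\in\mathcal C$ pins $M_{h_0}+D$ with probability at most $e^{-\phi}$. Moreover, $\iota:=\max_D\mathrm{KL}(M_{h_0}+D\,\|\,M_{h_0})$ satisfies $\phi/\iota=\Omega(n_{\mathcal C})$.*

*Proof sketch.* An arbitrary set must guess one sign. A ball or box must guess most of $d/2$ signs. Full proof in Appendix A.

### 4.2 Hard games

Live states give reward 1. Dead states are absorbing, have one slot, and give reward 0.

Let $L=\min\{H,\lfloor m/2\rfloor\}$, and let $q\ge1$ be the largest power of two with $2Lq\le m$. Thus $Lq>m/4$. Let $W$ be the $q\times q$ Sylvester–Hadamard matrix with its all-ones first column replaced by zeros.

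At a live state, the players choose $a=(k,i,\alpha)$ and $b=(l,j,\beta)$ in $[L]\times[q]\times\{\pm1\}$. With $g=\lambda L/H$, set
$$
P^\star_{sab}=\begin{cases}M_{h_0+g(1+\beta W_{ij})}&\text{if }k=l,\\[2pt] M_{h_0}+\alpha\beta\,D_{s,ki,lj}&\text{if }k\ne l,\end{cases}\tag{1}
$$
where the $D_{s,ki,lj}$ are independent copies of $D$. Slots with $k\ne l$ are *quiet*. Informally, player 1 hides at location $k$ and player 2 searches location $l$. When they meet, the Hadamard term penalises player 1 for using few values of $i$.

Let $\mathcal F_{\mathcal C}$ be the finite family of games arising from (1).

**Lemma 2 (Common equilibrium).** *The games in $\mathcal F_{\mathcal C}$ have the same rewards and support. Under either objective, uniform play is an exact NE of each of them.*

Given sets $C_z$, call a quiet slot *pinned* if $C_z$ pins $P_z^\star$. A *row* $(s,a)$ is *resolved* if at most $1/20$ of its quiet slots $(s,a,b)$ are unpinned. A triple $(s,k,i)$ is resolved if at least one of the rows $(s,(k,i,\pm1))$ is. Put
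$$K=\min\Big\{\frac m{64},\frac{H}{(64\tau)^2}\Big\}.$$
Then $K\ge2$ and $K=\Omega(\min\{m,\kappa\})$.

**Lemma 3 (Certificates resolve many rows).** *If $P^\star\in\mathcal P=\prod_zC_z$ and $\mathcal P$ has an $\varepsilon$-RNE, then at least $dK/4$ triples are resolved.*

*Proof sketch.* Rectangularity lets nature shift many unpinned slots at once, so player 1 must mostly use resolved rows. Hiding forces her to use most locations, and Parseval's identity forces her to use many indices at each. Full proofs of Lemmas 2 and 3 are in Appendix B.

### 4.3 Lower bound

**Theorem 1 (Lower bound).** *Fix either objective and one of the three shapes $\mathcal C$. Suppose a $\mathcal C$-certified learner succeeds with probability at least $1/2$ on every game in $\mathcal F_{\mathcal C}$. Then on one of these games its expected number of sampled transitions is*
$$\Omega\big(|S|\,m\min\{m,\kappa\}\;n_{\mathcal C}\big).$$

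*Proof sketch.* Sets chosen independently of the game resolve $dK/4$ triples with probability $e^{-\Omega(dKm\phi)}$. Each sample contributes at most $\iota$ to the divergence needed to overcome this. Full proof in Appendix C.

**Corollary 1 (Trajectories).** *For the bounded objective with $\log_2|S|\le H\le|S|/2$, the same bound holds for the number of $H$-step trajectories from the initial state. It holds on games with $p_{\rm reach}=1$ and a known exact stationary NE. In particular, for $m\le\kappa$, every $\mathsf{Ball}$-certified learner needs $\Omega(H^4|S|^2|A|/\varepsilon^2)$ trajectories.*

### 4.4 Matching upper bound

**Theorem 2 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$. For each of the three shapes, there is a $\mathcal C$-certified learner that succeeds on every discounted zero-sum CSG with probability at least $1-\delta$, using*
$$\widetilde O\big(|S|\,m\min\{m,\kappa\}\;n_{\mathcal C}\big)$$
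*transitions. It does not use the support of $P^\star$.*

*Proof sketch.* We find a strategy and a value function that satisfy a Bellman inequality with a second-moment correction. This inequality survives replacing a distribution, over actions or successors, by $\widetilde O(\kappa)$ samples. We may therefore make the strategies sparse and certify only the slots they can use. Full proof in Appendix D.

**Proposition 1 (One set per state).** *If Definition 2 allows one joint set for all the slots of each state, then $\widetilde O(H^5|S|m/\varepsilon^2)$ transitions suffice for discounted zero-sum CSGs. Each set is defined by at most $2m$ linear inequalities.*

The proof is also in Appendix D. For fixed $H$, requiring $(s,a)$-rectangularity therefore costs a factor $\widetilde\Omega(\min\{m,\varepsilon^{-2}\})$.

**Remark (Concurrency).** With the plug-in branch of Appendix D, the $\mathsf{Any}$-certified learner uses $\widetilde O(\kappa)$ samples per slot. MDPs and turn-based games have at most $|S|m$ slots, so there it attains the unrestricted minimax rate [11, 12]. The price of rectangularity arises from simultaneous moves.

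## 5 Conclusion

The cost of a robust certificate is a product of two factors. Concurrency and rectangularity determine how many slots must be certified, namely $|S|m\min\{m,\kappa\}$ up to logarithms. The shape of the sets determines the cost of each slot. In discounted zero-sum games, moving from $L^1$ balls to intervals saves a factor $H$, and moving to value-directed sets saves a further factor $|S|$. Any further polynomial saving requires giving up $(s,a)$-rectangular confidence sets. Appendix E states the limits of these results.

## A Proof for the cost of pinning (Lemma 1)

We first show that every fixed vector $v$ on $S_\circ$ satisfies
$$\Pr\big[\|12\Delta\xi_\circ-v\|_1\le3\Delta\big]\le e^{-d/16}.\tag{2}$$
On each pair, the two possible values of $12\Delta\xi_\circ$ are $48\Delta/d$ apart. So each pair, independently and with probability at least $1/2$, contributes at least $24\Delta/d$ to the distance. The event in (2) allows this for at most a quarter of the $d/2$ pairs. Hoeffding's inequality gives (2). The same bound holds for $\xi_\bullet$.

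Write $Q=M_{h_0}+D$.

**Balls.** Let $C$ have centre $c$ and contain $Q$. Suppose $\sum_{S_\circ}(Q-c)_+>\Delta$. Remove mass $\Delta$ from the live states in proportion to $(Q-c)_+$. This preserves the support and reduces the distance to $c$ by $\Delta$. Adding the mass to a dead state increases the distance by at most $\Delta$, so $C$ contains a shift.

Pinning therefore implies $\sum_{S_\circ}(Q-c)_+\le\Delta$. Since $Q(S_\circ)=1-\Delta$ and $c(S_\circ)\le1$,
$$\sum_{S_\circ}|Q-c|=2\sum_{S_\circ}(Q-c)_++c(S_\circ)-Q(S_\circ)\le3\Delta .$$
By (2), this has probability at most $e^{-d/16}$.

**Boxes.** We may take $\underline p\ge0$. Suppose $Q\in C$ and both $\sum_{S_\circ}(Q-\underline p)$ and $\sum_{S_\bullet}(\overline p-Q)$ exceed $\Delta$. Moving mass $\Delta$ in proportion to these slacks gives a shift in $C$. Pinning thus forces $Q$ to be within $L^1$ distance $\Delta$ of $\underline p$ on $S_\circ$, or of $\overline p$ on $S_\bullet$. By (2), the probability is at most $2e^{-d/16}\le e^{-d/32}$.

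**Arbitrary sets.** Here $Q=M_{h_0\pm\Delta/2}$. One of these two distributions is a shift of the other, so no set pins both.

**Divergence.** We have $\mathrm{KL}(Q\|M_{h_0})\le\sum_sD(s)^2/M_{h_0}(s)$. For balls, this is
$$\frac{144\Delta^2}{1-\Delta}=O\Big(\frac1{H\kappa}\Big).$$
For the other two shapes, it is at most
$$144\Delta^2\Big(\frac1{h_0}+\frac1{1-h_0}\Big)=O(\Delta^2H)=O\Big(\frac1\kappa\Big).$$
Since $d>|S|/16$, we obtain $\phi/\iota=\Omega(n_{\mathcal C})$ in each case. ∎

## B Proofs for the hard games (Lemmas 2 and 3)

Put $h^\star=h_0+\lambda/H$ and $\Phi(h)=\sum_tw_t(1-h)^t$. Write $h_P(s,a,b)=h(P_{sab})$, extended linearly to mixed actions.

**Proof of Lemma 2.** Every live slot has support $S_\circ\cup S_\bullet$. In (1), averaging over $\beta$ removes both the $W$ and $D$ terms. Averaging over $\alpha$ removes the $D$ term, and averaging over $i$ removes the $W$ term. Since $g/L=\lambda/H$,
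$$\text{every row and every column of }h_{P^\star}(s,\cdot,\cdot)\text{ has mean }h^\star.\tag{3}$$
If either player is uniform, the payoff from a live state is therefore $\Phi(h^\star)$, whatever the opponent does. ∎

Call a kernel *tame* if it is obtained from $P^\star$ by shifting some quiet slots.

**Lemma 4 (Value from mean hazard).** *Let $P$ be tame and $(x,y)$ stationary. Let $\bar h$ and $\bar u$ be the averages of $h_P(s,x_s,y_s)$ and $u(x,y,P\mid s)$ over live states. With $\zeta=45\lambda\Delta$,*
$$\Phi(\bar h+\zeta)\le\bar u\le\Phi(\bar h-\zeta).$$

*Proof.* Every live slot has hazard in $[\Delta,3\lambda]$. In particular, $\bar h\pm\zeta\in[0,1]$. The live part of $P_z$ is within $L^1$ distance $14\Delta$ of $(1-h(P_z))U_\circ$, since $D$ contributes at most $12\Delta$ and a shift at most $2\Delta$.

Start from $U_\circ$. Let $\mu_t$ be the state distribution at time $t$ restricted to $S_\circ$, and let $\pi_t$ be its mass. As $\pi_{t+1}\ge(1-3\lambda)\pi_t$,
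$$\|\mu_{t+1}-\pi_{t+1}U_\circ\|_1\le14\Delta\pi_t\le15\Delta\pi_{t+1}.$$
Hence $\pi_t-\pi_{t+1}=\sum_s\mu_t(s)h_P(s,x_s,y_s)$ differs from $\pi_t\bar h$ by at most $3\lambda\cdot15\Delta\pi_t=\zeta\pi_t$. By induction,
$$(1-\bar h-\zeta)^t\le\pi_t\le(1-\bar h+\zeta)^t.$$
The claim follows from $\bar u=\sum_tw_t\pi_t$. ∎

The function $\Phi$ is decreasing on $[0,1]$. Both objectives have $w_t\ge1/e$ for $t<H$. Thus, for $0\le h\le1/(2H)$,
$$-\Phi'(h)\ge\frac1{2e}\sum_{t<H}t\ge\frac{H^2}{22}.\tag{4}$$

**Proof of Lemma 3.** Let $(x,y)$ be an $\varepsilon$-RNE of $\mathcal P$.

*Step 1: an adverse kernel.* By (3), each live state has an action $a_s$ with $h_{P^\star}(s,a_s,y_s)\le h^\star$. At every unpinned quiet slot $z=(s,a,b)$ with $a\ne a_s$, replace $P^\star_z$ by a shift in $C_z$. The resulting kernel $P$ is tame and has the support of $P^\star$. By rectangularity, $P\in\mathcal P$.

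Define
$$\theta_s=\max_bh_P(s,x_s,b)-h^\star,$$
which is nonnegative by (3). Let $\bar\theta$ be its average over live states.

Let $x'$ play $a_s$, and let $y'$ play a maximising $b$. Adding the two equilibrium conditions under $P$ gives $u(x',y,P\mid s)-u(x,y',P\mid s)\le2\varepsilon$. By Lemma 4,
$$\Phi(h^\star+\zeta)-\Phi(h^\star+\bar\theta-\zeta)\le2\varepsilon .$$
Suppose $\bar\theta>\Delta/1000$. Since $h^\star+\Delta\le1/(2H)$, monotonicity and (4) bound the left side below by
$$(10^{-3}-90\lambda)\frac{\Delta H^2}{22}=\frac{100\varepsilon}{22},$$
a contradiction. So $\bar\theta\le\Delta/1000$, and at least $d/2$ live states have $\theta_s\le\Delta/500$. Fix one such state $s$.

*Step 2: player 1 uses resolved rows.* At least half the slots of each row are quiet. In an unresolved row $a\ne a_s$, at least $1/40$ of all slots have therefore been shifted. Averaging over $b$ and using (3),
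$$\theta_s\ge\frac{\Delta}{40}\sum_{a\ne a_s\text{ unresolved}}x_s(a).$$
These rows thus have total probability less than $1/2$.

Let $x_{ki}$ be the marginal probability of $(k,i)$ under $x_s$, and let $x_k=\sum_ix_{ki}$. Let $T$ consist of the pairs $(k,i)$ with $(s,k,i)$ resolved, together with the pair belonging to $a_s$. Then
$$\sum_{(k,i)\in T}x_{ki}\ge\tfrac12.\tag{5}$$

*Step 3: player 1 uses many rows.* Quiet slots have hazard at least $h_0-\Delta/2$. For $b=(l,j,\beta)$, it follows that
$$h_0-\frac\Delta2+g\Big(x_l+\beta\sum_ix_{li}W_{ij}\Big)\le h_P(s,x_s,b)\le h_0+\frac gL+\frac{\Delta}{500}.$$
Use both signs $\beta$ and the identity $\Delta/g=\tau/L$ to obtain, for all $l$ and $j$,
$$\Big|\sum_ix_{li}W_{ij}\Big|\le e_l:=\frac{1+\tau}L-x_l .$$
In particular, $e_l\ge0$, $\sum_le_l=\tau$ and $x_l\le2/L$.

The nonzero columns of $W/\sqrt q$ form an orthonormal basis of the vectors with sum zero. Hence
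$$\sum_i\Big(x_{li}-\frac{x_l}q\Big)^2=\frac1q\sum_j\Big(\sum_ix_{li}W_{ij}\Big)^2\le e_l^2.$$
Writing $T_l=\{i:(l,i)\in T\}$, Cauchy–Schwarz gives
$$\sum_{i\in T_l}x_{li}\le\frac{2|T_l|}{Lq}+e_l\sqrt{|T_l|}.$$
At most $L/8$ locations have $e_l>8\tau/L$, and they carry probability at most $1/4$. Sum over the other locations, using (5) and $\sum_l\sqrt{|T_l|}\le\sqrt{L|T|}$:
$$\frac14\le\frac{2|T|}{Lq}+8\tau\sqrt{\frac{|T|}L}.$$
One of the two terms is at least $1/8$, so
$$|T|\ge\min\Big\{\frac{Lq}{16},\frac{L}{(64\tau)^2}\Big\}\ge K.$$
For the last inequality, recall that $Lq>m/4$, and that either $L=H$ or $L/(64\tau)^2\ge\lfloor m/2\rfloor$.

State $s$ therefore has at least $|T|-1\ge K/2$ resolved triples. There are at least $d/2$ such states. ∎

## C Proofs for the lower bound (Theorem 1 and Corollary 1)

**Proof of Theorem 1.** Suppose the expected number of samples is at most $N$ on every game in the family. Abort the learner if it requests more than $4N$ samples, and output trivial sets. By Markov's inequality, it still succeeds with probability at least $1/4$.

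Draw the game according to (1), and let $\mathbb P$ be the joint law of the game and the learner's run. Let $\mathbb Q$ be the law in which the game is drawn in the same way, but all samples come from the kernel with every $D_{s,ki,lj}=0$. By the chain rule and the symmetry of $D$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le4N\iota.\tag{6}$$

Let $R=\lceil dK/4\rceil\ge d/2$. Let $E$ be the event that the output sets resolve at least $R$ triples of the drawn game. Lemma 3 gives $\mathbb P(E)\ge1/4$.

Under $\mathbb Q$, the sets are independent of the game, so condition on them. A row has $J=(L-1)q\ge m/8$ quiet slots with $\beta=+1$. Their distributions are independent copies of $M_{h_0}+D$. If the row is resolved, at most $J/10$ of these slots are unpinned. By Lemma 1 and $\phi\ge\ln2$, this has probability at most
$$\binom{J}{\lfloor J/10\rfloor}e^{-0.9\phi J}\le e^{J/3-0.9\phi J}\le e^{-0.4\phi J}\le e^{-\phi m/20}.$$
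A triple is thus resolved with probability at most $2e^{-\phi m/20}$. Different triples depend on disjoint sets of perturbations, and there are $dLq\le dm/2$ triples. Therefore
$$\mathbb Q(E)\le\binom{dLq}{R}\big(2e^{-\phi m/20}\big)^R\le\big(6m\,e^{-\phi m/20}\big)^R\le e^{-R\phi m/40},$$
where the last step uses $m\ge600$.

The data-processing inequality now gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2\ge\frac{R\phi m}{160}-\ln2\ge\frac{R\phi m}{320}.$$
With (6), this yields $N=\Omega(dKm\,\phi/\iota)$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Prepend a path followed by a complete binary tree controlled by player 1. All new transitions are deterministic and give reward 0. The leaves are the $2d$ original states, with the live ones in the left half. Choose the path length so that every leaf is exactly $H-1$ steps from the initial state. This is possible because $\log_2(2d)\le H-1$, and it uses at most $4d+H\le|S|$ states.

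Every slot can be reached surely within a trajectory, so $p_{\rm reach}=1$. Extend uniform play by moving left in the tree. This is an exact NE, since against uniform play all live states have the same nonnegative payoff for each remaining horizon.

Each trajectory contains only one transition from an original state, so one sample simulates it. The new states cannot be reached from the original ones. Lemma 1 is unaffected by the extra coordinates, and Lemma 3 uses equilibrium conditions only from live states. The proof of Theorem 1 therefore applies. ∎

## D Proofs for the upper bounds (Theorem 2 and Proposition 1)

Let $V^\star$ be the value of the discounted game. By Shapley [27], it is the fixed point of the monotone $\gamma$-contraction
$$(\mathcal TV)(s)=\operatorname{val}\big(r_{sab}+\gamma P^\star_{sab}V\big)_{a,b}.$$
We describe the construction for player 1. For player 2, apply it to the *mirrored* game, which exchanges the players, has rewards $1-r$, and has value $H-V^\star$.

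Put $\eta=\varepsilon/128$ and $n=\lceil16H^3\ell/\eta^2\rceil$. Here $\ell=O(\log(|S|mH/(\varepsilon\delta)))$ is large enough for a union bound over the polynomially many events below.

### D.1 Witnesses

For $V:S\to[0,H]$ and a slot $z=(s,a,b)$, define
$$Z_z(s')=V(s)-r_z-\gamma V(s'),\qquad\Psi_z=\frac{Z_z^2}{H^2}+\frac1H .$$
Then $|Z_z|\le H$ and $1/H\le\Psi_z\le2$. For a stationary strategy $x$, call $(x,V)$ a *$\nu$-witness* for $P$ if
$$\sum_ax_s(a)\,P_{sab}[Z_{sab}-\nu\Psi_{sab}]\le0\qquad\text{for all }s,b.\tag{7}$$
The next lemma is a form of the total-variance argument of [11].

**Lemma 5.** *If $(x,V)$ is a $\nu$-witness for $P$ with $0\le\nu\le1/2$, then $u(x,\sigma_2,P\mid s)\ge V(s)-4\nu$ for every strategy $\sigma_2$ and state $s$.*

*Proof.* Let $V_t,Z_t,\Psi_t$ be the values along the play, and let $B=\mathbb E\sum_t\gamma^t\Psi_t$. By (7), given the history up to $s_t$, the mean of $Z_t$ is at most $\nu$ times that of $\Psi_t$. Telescoping gives
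$$V(s)-u=\mathbb E\sum_t\gamma^tZ_t\le\nu B.$$
Convexity gives $(r_t+\gamma V_{t+1})^2\le H+\gamma V_{t+1}^2$. Hence
$$Z_t^2=(r_t+\gamma V_{t+1})^2-V_t^2+2V_tZ_t\le H+\gamma V_{t+1}^2-V_t^2+2V_tZ_t .$$
Summing, and using $0\le V_t\le H$, we obtain $\mathbb E\sum_t\gamma^tZ_t^2\le H^2+2H\nu B$. Thus $B\le2+2\nu B/H\le2+B/2$, so $B\le4$. ∎

### D.2 Sampling preserves witnesses

Let $X,\Psi$ be functions with $|X|\le H$ and $X^2/H^2+1/H\le\Psi\le2$. By the AM–GM inequality, every distribution $p$ satisfies
$$\sqrt{pX^2}\le\tfrac12H^{3/2}\,p\Psi.\tag{8}$$
Say that $\hat p$ is *close to* $p$ for $(X,\Psi)$ if
$$|\hat pX-pX|\le\eta\,p\Psi,\qquad|\hat p\Psi-p\Psi|\le\tfrac12\,p\Psi.\tag{9}$$
For $\nu\ge0$ and $\nu'=2(\nu+\eta)$, these inequalities directly imply
$$\hat p[X-\nu'\Psi]\le p[X-\nu\Psi],\qquad p[X-\nu'\Psi]\le\hat p[X-\nu\Psi].\tag{10}$$

**Lemma 6.** *If $\hat p$ is the empirical distribution of $n$ samples from $p$, then with probability at least $1-4e^{-\ell}$, (9) holds with both right-hand sides halved.*

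*Proof.* By Bernstein's inequality, (8) and $p\Psi\ge1/H$, with probability at least $1-2e^{-\ell}$,
$$|\hat pX-pX|\le\sqrt{\frac{2\ell\,pX^2}n}+\frac{4H\ell}{3n}\le\Big(\frac1{\sqrt{32}}+\frac1{12}\Big)\eta\,p\Psi\le\frac\eta2\,p\Psi .$$
The variable $\Psi/2$ lies in $[0,1]$ and has mean at least $1/(2H)$. By the multiplicative Chernoff bound, its empirical mean has relative error above $1/4$ with probability at most $2e^{-n/(96H)}\le2e^{-\ell}$. ∎

### D.3 Finding a sparse witness

**Lemma 7.** *With high probability, $\widetilde O(H^5|S|m/\varepsilon^2)$ transitions yield a $0$-witness $(x,V)$ for $P^\star$ with $V\ge V^\star-2\eta$.*

*Proof.* We use the following bandit guarantee ([24]; [25, Theorem 6.10]). With $m$ arms, $T$ rounds and adaptively chosen rewards in $[0,1]$, Exp3.P has regret $O(\sqrt{mT\log(mT/\delta')})$ with probability at least $1-\delta'$.

Fix $s$ and $V$, and let $Q(a,b)=r_{sab}+\gamma P^\star_{sab}V$. One transition gives an unbiased observation of an entry of $Q$, with values in $[0,H]$. Put $\omega=\eta/H$, and let two copies of Exp3.P play each other for $\widetilde O(mH^2/\omega^2)$ rounds. Let $\bar x,\bar y$ be their action frequencies and $\bar v$ the average observed payoff. The regret bounds and Azuma's inequality give
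$$\max_aQ(a,\bar y)-\frac\omega2\le\bar v\le\min_bQ(\bar x,b)+\frac\omega2 .$$
So $v=\bar v-\omega/2$ satisfies $(\mathcal TV)(s)-\omega\le v\le\min_bQ(\bar x,b)$.

Now use monotone value iteration, as in [23]. Start with $V=0$ and any $x$, which is a $0$-witness. In each sweep, compute $(\bar x,v)$ at every state from the current $V$. Then replace $(x_s,V(s))$ by $(\bar x,v)$ wherever $v>V(s)$.

Since $V$ only increases, the pair remains a $0$-witness, and $V\le H$ throughout. Each sweep gives $V_{\rm new}\ge\mathcal TV-\omega$. After $k=\lceil H\ln(H/\eta)\rceil$ sweeps,
$$V\ge V^\star-\gamma^kH-\omega H\ge V^\star-2\eta.$$
The total cost is $k|S|\cdot\widetilde O(mH^4/\eta^2)$. ∎

**Proof of Proposition 1.** Apply Lemma 7 to both players. At each state, output the set of all $(P_{sab})_{a,b}$ that satisfy both players' inequalities (7) with $\nu=0$. With high probability, the product of these sets contains $P^\star$. Under every kernel in it, Lemma 5 shows that each player guarantees their true value up to $2\eta$. The profile is therefore a $4\eta$-RNE. ∎

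**Lemma 8.** *With high probability, $\widetilde O(|S|m\min\{m,\kappa\}\kappa)$ transitions yield a $2\eta$-witness $(x,V)$ for $P^\star$ with $V\ge V^\star-8\eta$, in which every $x_s$ has support of size $\widetilde O(\min\{m,\kappa\})$.*

*Proof. Sparse branch ($m>\kappa$).* Start from Lemma 7. Its cost is within budget because $H^5/\varepsilon^2\le\kappa^2$. As in [19, 20], replace each $x_s$ by the empirical distribution of $n$ draws from it.

For each $(s,b)$, apply Lemma 6 to the functions $X(a)=P^\star_{sab}Z_{sab}$ and $\Psi(a)=P^\star_{sab}\Psi_{sab}$. They meet its hypotheses by Jensen's inequality. By (10), the new strategy and $V$ form a $2\eta$-witness.

*Plug-in branch ($m\le\kappa$).* Sample every slot $n$ times to obtain $\hat P$. Let $V$ be the value of the empirical game, and let $x_s,y_s$ be optimal in its matrix game at $s$. Then $(x,V)$ is a $0$-witness for $\hat P$.

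We claim that $\hat P_z$ is close to $P^\star_z$ for $(Z_z,\Psi_z)$ at every slot. Since $V$ depends on the samples, we use the absorbing-state device of [22], applied to games in [13].

Fix $s$. For $v\in[0,H]$, let $V^{s,v}$ equal $v$ at $s$ and solve the empirical Shapley equations at all other states. By contraction, it is unique, takes values in $[0,H]$, and is 1-Lipschitz in $v$ in the supremum norm. It is independent of the samples at $s$, and it equals $V$ when $v=V(s)$.

Apply Lemma 6 at every slot of $s$, with $V^{s,v}$ in place of $V$, for all $v$ in a grid of mesh $\eta/(32H)$. Passing from the nearest grid point to $V(s)$ changes $Z_z$ and $\Psi_z$ pointwise by at most $\eta/(16H)\le(\eta/16)P^\star_z\Psi_z$. The two errors in (9) are therefore at most
$$\Big(\frac{17}{32}+\frac18\Big)\eta\,P^\star_z\Psi_z\qquad\text{and}\qquad\Big(\frac{17}{64}+\frac18\Big)P^\star_z\Psi_z ,$$
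which proves the claim.

By (10), $(x,V)$ is a $2\eta$-witness for $P^\star$. Mirroring negates $Z_z$ and preserves (9), so $(y,H-V)$ is a $2\eta$-witness in the mirrored game. Lemma 5 then gives $V^\star\le V+8\eta$. ∎

### D.4 Building the certificate

**Proof of Theorem 2.** Apply Lemma 8 to both players, obtaining strategies $x$ and $y$. Call a slot $(s,a,b)$ *relevant* if $x_s(a)>0$ or $y_s(b)>0$. There are $\widetilde O(|S|m\min\{m,\kappa\})$ relevant slots. At every other slot, output the whole simplex, which belongs to all three families.

At a relevant slot $z$, draw fresh samples with empirical distribution $\hat p$. Let $G_z$ be the set of distributions $p$ to which $\hat p$ is close for both players' pairs $(Z_z,\Psi_z)$. For each shape, we use $\widetilde O(n_{\mathcal C})$ samples to obtain, with high probability, a set with $P_z^\star\in C_z\subseteq G_z$.

**Arbitrary sets.** Draw $n$ samples and take $C_z=G_z$. Lemma 6 gives $P^\star_z\in C_z$.

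**Balls.** Take the ball of radius $\rho=\eta/H^2$ about $\hat p$. It lies in $G_z$ because $|Z_z|\le H$ and $1/H\le\Psi_z\le2$. With $n'$ samples, it misses $P^\star_z$ with probability at most $2^{|S|}e^{-n'\rho^2/2}$ [26]. So $n'=O((|S|+\ell)H^4/\eta^2)$ suffices.

**Boxes.** Put $\rho^2=\eta^2/(4|S|H^3)$, draw $n'=\lceil\ell/\rho^2\rceil$ samples, and take
$$C_z=\big\{p:\ |\sqrt{p(s')}-\sqrt{\hat p(s')}|\le\rho\ \text{ for all }s'\big\}.$$
The divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, $C_z$ therefore misses $P^\star_z$ with probability at most $2|S|e^{-\ell}$.

Every $p\in C_z$ has $|\hat p(s')-p(s')|\le2\rho\sqrt{p(s')}+\rho^2$. By Cauchy–Schwarz, for every $f$,
$$|\hat pf-pf|\le\frac{\eta}{H^{3/2}}\sqrt{pf^2}+\frac{\eta^2}{4H^3}\|f\|_\infty .$$
For $f=Z_z$, use (8). For $f=\Psi_z$, use $p\Psi_z^2\le2H(p\Psi_z)^2$. Together with $p\Psi_z\ge1/H$, these give (9), so $C_z\subseteq G_z$.

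**Robustness.** Take any $P\in\prod_zC_z$. The inequalities (7) involve only relevant slots. At each of these, apply (10) from $P^\star_z$ to $\hat p$, and then from $\hat p$ to $P_z$. The witness parameter grows from $2\eta$ to $6\eta$ and then to $14\eta$. By Lemmas 5 and 8, for all $\sigma_2$ and $s$,
$$u(x,\sigma_2,P\mid s)\ge V^\star(s)-8\eta-56\eta=V^\star(s)-\varepsilon/2 .$$
The mirrored argument gives $u(\sigma_1,y,P\mid s)\le V^\star(s)+\varepsilon/2$ for all $\sigma_1$. Hence $(x,y)$ is an $\varepsilon$-RNE of $\prod_zC_z$. ∎

## E Limitations

**Class of learners.** The lower bounds concern learners that output a rectangular confidence set containing the true kernel. They do not bound unrestricted PAC learning, since the hard games have a known equilibrium. Nor do they cover ambiguity sets that need not contain the true kernel, such as those of [8].

**Objectives.** The lower bounds hold for both objectives, and for general-sum games. Our matching upper bounds are for discounted zero-sum games with access to every slot. For the bounded objective, we claim tightness only for $L^1$ balls with $m\le\kappa$, where [1] supplies the upper bound. We do not address the dependence on $p_{\rm reach}$, and we do not claim that the power of $H$ in Proposition 1 is optimal.
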